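# Aggregative games with bilevel structures in high dimensions: Scalar reduction and a distributed algorithm under random exposures

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies Nash equilibrium seeking in aggregative games whose aggregation minimizes a sum of local functions, when the dimension $m$ of the aggregation may be proportional to the number $n$ of players. Each player interacts with the aggregation through a fixed number of linear functionals, its exposures. Its influence then need not vanish as $n$ grows, and depends on an $m\times m$ Hessian matrix that changes with all actions. We consider smooth local functions and independent random exposures with small means, a common covariance and Gaussian-type concentration. First, we prove that with high probability the Hessian matrix acts on the game through a single number, up to a total squared error $\mathcal O(\ln n)$, at all action profiles simultaneously. We then add conditions on each player's own low-dimensional problem, which do not make the game monotone. With high probability, exact pure Nash equilibria exist and all lie near one curve. A distributed algorithm finds an $\mathcal O(\ln^2 n/n)$-Nash equilibrium in $\mathcal O(D\ln^2 n)$ rounds on a graph of diameter $D$, with messages of $m$ numbers. For isotropic Gaussian exposures and finitely many player types, three scalar equations describe the limits of all equilibria. With arbitrary bounded exposures and the same local conditions, the problem is PPAD-hard at constant accuracy.

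## I. Introduction

In an aggregative game (AG), each player's cost is determined by its own action and by one shared quantity, the aggregation [2]. This quantity often solves an optimization problem, as with market-clearing prices or a model fitted to the players' data. Lu, Zhang and Wang [1] formalized such situations as AGs with bilevel structures, and asked how a Nash equilibrium (NE) can be sought over a network. When there are many goods or model parameters, the dimension $m$ of the aggregation is comparable to the number $n$ of players. That regime is the subject of this paper.

### A. Literature review

In single-level AGs, the players can seek an NE by tracking only the aggregation [3]. For large populations, the standard approximation neglects each player's own influence. This gives the price-taking, or Wardrop, equilibrium [4] and its graphon analogue [5].

In bilevel AGs, a player's influence involves the inverse Hessian matrix of the inner problem. The second order algorithm of [1] exchanges $m\times m$ matrices. The first order algorithm of [1], motivated by high-dimensional problems, solves one perturbed inner problem per player, so each message contains $n$ vectors of length $m$. Both assume a strongly monotone pseudo-gradient. In cooperative bilevel optimization one perturbed problem suffices, since there is only one outer objective [6].

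Endogenous price impact has been analyzed for supply function bidding with one good [7] and for linear schedules with many goods [8], [9]. Curvature of prices makes network Cournot games PPAD-hard [10]. In statistical physics, the market impact in minority games has been related to the Onsager reaction term [11].

Our tools have the following origins. Leave-one-out analysis of high-dimensional M-estimators is developed in [12]. Approximate message passing is used to identify solutions of random convex and complementarity problems in [13], [14]. Concentration of a resolvent diagonal, uniformly over diagonal perturbations, appears in [15] for the Sherrington–Kirkpatrick model.

These works leave a basic question open. When $m$ is proportional to $n$, price taking can be wrong by a constant, while the methods of [1] send on the order of $n^2$ numbers per message. How much of the Hessian matrix do the players need to know?

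### B. Our contributions

We show that one number suffices when each player is coupled to the aggregation through a fixed number of random linear functionals. Results (i)–(iii) hold with high probability under the smoothness and randomness conditions in Assumptions 2 and 3.

(i) At every action profile, and for every unilateral deviation, the costs agree with those of decoupled local problems sharing one scalar parameter. The squared errors of all $n$ players sum to $\mathcal O(\ln n)$ (Theorem 1). Uniformity matters because the players choose the curvature of the inner problem after the exposures are drawn. The outer level need not be convex or monotone.

(ii) Under conditions on one player at a time (Assumption 4), exact pure NEs exist, and a scalar equation locates all of them up to a vanishing error per player (Theorem 2). The game may be nonmonotone and have several NEs. For isotropic Gaussian exposures and finitely many types, we derive the mean-field equations that replace price taking (Theorem 3).

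(iii) Under Assumption 4, a distributed algorithm computes an $\mathcal O(\ln^2 n/n)$-NE with messages of $m$ numbers (Theorem 4). One perturbed inner problem per stage serves all players, and the perturbation need not be small.

(iv) Some hypothesis on the exposures is needed. With arbitrary exposures of bounded norm, finding a $1/800$-NE is PPAD-hard under the same local conditions (Theorem 5).

### C. Notations

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $P_\Omega$ the projection onto $\Omega$. Partial gradients are written $\nabla_1,\nabla_2$, and the Jacobian matrices of $\nabla_2$ in the two arguments are $\nabla_{21},\nabla_{22}$.

The parameters $k\in\mathbb N$, $L\ge1$, $\rho>0$ and $\theta>0$ are fixed. Constants $C$ depend only on them and may change from line to line. Theorems 1, 2 and 4 and their lemmas are stated for $n$ larger than such a constant. We put $\epsilon_n=\ln n/\sqrt n$.

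## II. Problem formulation

Player $i\in\{1,\dots,n\}$ chooses $x_i\in\Omega_i\subset\mathbb R^d$, and $\Omega=\prod_i\Omega_i$. As in [1], its problem is
$$\min_{x_i\in\Omega_i}J_i(x_i,\sigma(x)),\qquad \sigma(x)=\arg\min_{y\in\mathbb R^m}\sum_{j=1}^n g_j(x_j,y).\tag{1}$$
We consider
$$J_i(x_i,y)=c_i(x_i,A_i^Ty),\qquad g_i(x_i,y)=\ell_i(x_i,A_i^Ty)+\frac{\rho}{2n}\|y\|^2 .\tag{2}$$
The columns of $A_i\in\mathbb R^{m\times k}$ are the *exposures* of player $i$, and $A=[A_1,\dots,A_n]$. We call $p_i(x)=A_i^T\sigma(x)$ its *local price* and $s_i=\nabla_2\ell_i$ its *supply*. The inner optimality condition is the clearing equation
$$\rho\sigma(x)+\sum_iA_is_i(x_i,p_i(x))=0.\tag{3}$$
The data $\Omega_i,c_i,\ell_i$ are deterministic. Together with $A_i$, they are known only to player $i$.

**Assumption 1.** The players communicate over a connected undirected graph of diameter $D$.

**Assumption 2.** Each $\Omega_i$ is nonempty, convex and compact, with diameter at most $L$. Near $\Omega_i\times\mathbb R^k$, $c_i$ is continuously differentiable and $\ell_i$ is twice continuously differentiable. On $\Omega_i\times\mathbb R^k$:

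- $\ell_i$ is convex in its second argument;
- $\nabla_2\ell_i(\cdot,0)$, $\nabla_{21}\ell_i$, $\nabla_{22}\ell_i$ and $\nabla_2c_i$ have norm at most $L$;
- $\nabla_1c_i$, $\nabla_2c_i$, $\nabla_{21}\ell_i$ and $\nabla_{22}\ell_i$ are $L$-Lipschitz.

**Assumption 3.** The columns of $A$ are independent. Their means have norm at most $L/\sqrt n$, and they have a common covariance $\Sigma/n$ with $\|\Sigma\|\le L$ and $\operatorname{tr}\Sigma\le Ln$. Every real function $\varphi$ that is 1-Lipschitz in the Frobenius norm satisfies
$$\mathbb P(|\varphi(A)-\mathbb E\varphi(A)|\ge t)\le2e^{-nt^2/L},\qquad t>0.\tag{4}$$

**Remark 1.** Inequality (4) holds for Gaussian columns with $\|\Sigma\|\le L/2$. It also holds, for suitable $L$, under a logarithmic Sobolev inequality with constant $\mathcal O(1/n)$ [16]. The case $\Sigma=0$, $m=k$, $A_i=I/\sqrt n$ is the fixed-dimensional model of [1], with aggregation $y/\sqrt n$ and global derivative bounds. The new regime is $\operatorname{tr}\Sigma$ of order $n$.

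**Definition 1.** A profile $x\in\Omega$ is an $\varepsilon$-NE if $J_i(x_i,\sigma(x))\le J_i(z,\sigma(z,x_{-i}))+\varepsilon$ for all $i$ and all $z\in\Omega_i$. An NE is a $0$-NE.

Put $W_i(x)=\nabla_{22}\ell_i(x_i,p_i(x))$. Suppressing the argument $x$, define
$$H=\rho I+\sum_jA_jW_jA_j^T,\quad H_{-i}=H-A_iW_iA_i^T,\quad \Lambda_i=A_i^TH_{-i}^{-1}A_i,\quad \nu=\frac1n\operatorname{tr}(\Sigma H^{-1}).\tag{5}$$
The $k\times k$ matrix $\Lambda_i$ is the *price impact* of player $i$.

We compare the game with *local problems* in which the impact is constant. For $h\in\mathbb R^k$ and $\Lambda\succeq0$, define $\pi_i(z,h,\Lambda)$ and $\phi_i$ by
$$\pi_i+\Lambda s_i(z,\pi_i)=h,\qquad \phi_i(z,h,\Lambda)=c_i(z,\pi_i(z,h,\Lambda)).\tag{6}$$
Let $R(\Lambda,W)=(I+\Lambda W)^{-1}\Lambda$ and, with all derivatives evaluated at $(z,p)$,
$$f_i(z,p,\Lambda)=\nabla_1c_i-(\nabla_{21}\ell_i)^TR(\Lambda,\nabla_{22}\ell_i)\nabla_2c_i .$$

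**Proposition 1.** Under Assumption 2, $\pi_i$ is well defined. For $\Lambda$ in a bounded set, $\pi_i$ is uniformly Lipschitz in $(z,h)$, and $f_i$ is Lipschitz in all its arguments. Moreover,
$$\nabla_z\phi_i=f_i(z,\pi_i,\Lambda),\qquad \nabla_{x_i}J_i(x_i,\sigma(x))=f_i(x_i,p_i(x),\Lambda_i(x)).$$

**Lemma 1.** Let $K=8L\sqrt k$. Under Assumptions 2 and 3, $\|A\|\le K$ with probability at least $1-e^{-n}$. In that case, for all $x\in\Omega$,
$$\nu(x)\in\mathcal I:=\Big[\frac{\operatorname{tr}\Sigma}{n(\rho+LK^2)},\ \frac{\operatorname{tr}\Sigma}{n\rho}\Big].$$

*Proof.* Both statements are proved in Appendix A.

Call $x_i\in\Omega_i$ *stationary for* $(p,\Lambda)$ if $\langle f_i(x_i,p,\Lambda),z-x_i\rangle\ge0$ for all $z\in\Omega_i$. A profile $x$ is *stationary* if every $x_i$ is stationary for $(p_i(x),\Lambda_i(x))$.

**Assumption 4.** The following hold for all $i$, $\lambda\in\mathcal I$ and $p\in\mathbb R^k$.

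(a) There is $\xi_i(p,\lambda)\in\Omega_i$ such that $\langle f_i(z,p,\lambda I),z-\xi_i\rangle\ge\theta\|z-\xi_i\|^2$ for all $z\in\Omega_i$.

(b) The strategic supply $q_i(p,\lambda)=s_i(\xi_i(p,\lambda),p)$ is a monotone map of $p$.

(c) If $\Lambda\succeq0$, $\|\Lambda-\lambda I\|\le\theta$, $x_i$ is stationary for $(p,\Lambda)$, and $h=p+\Lambda s_i(x_i,p)$, then
$$\phi_i(z,h,\Lambda)\ge\phi_i(x_i,h,\Lambda)+\theta\|z-x_i\|^2,\qquad z\in\Omega_i.$$

Conditions (a) and (c) say that the local problem has a stable solution, and (b) is the law of supply. They involve neither the other players nor the realization of $A$.

**Proposition 2.** Assumption 4 holds, for a suitable $\theta$ independent of $n$, in the following cases.

(i) *Supply function bidding.* Assumption 2 holds, $d=k=1$, $\operatorname{tr}\Sigma\ge n/L$, $\partial s_i/\partial x_i\ge1/L$, and $c_i=V_i(s_i)-ps_i$ for a convex differentiable production cost $V_i$.

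(ii) *Curvature-setting players.* Here $\Omega_i=[0,1]$ and, for fixed reals $\beta,\gamma$,
$$\ell_i(z,p)=-zp_{(1)}+z\sum_{j=2}^k\psi(p_{(j)}),\qquad c_i(z,p)=\tfrac12z^2-\beta z-\gamma p_{(1)},\tag{7}$$
where $p_{(j)}$ is the $j$th coordinate, $\psi(0)=\psi'(0)=0$ and $\psi''(t)=P_{[0,1]}[2-|t|]$. Assumption 2 holds for large $L$, and $\mathcal I$ may be replaced by any bounded subset of $[0,\infty)$.

*Proof.* See Appendix A.

An instance of (i) is $s_i=x_i(2+\tanh p)-3$ on $\Omega_i=[0,2]$, with any convex $V_i$ whose derivative is Lipschitz.

## III. Equilibria under random exposures

### A. Reduction of the Hessian matrix

**Theorem 1.** Under Assumptions 2 and 3, with probability at least $1-2e^{-n}$, every $x\in\Omega$ satisfies
$$\sum_{i=1}^n\|\Lambda_i(x)-\nu(x)I\|^2\le C\ln n,\tag{8}$$
$$\sum_{i=1}^n\sup_{z\in\Omega_i}\big|J_i(z,\sigma(z,x_{-i}))-\phi_i(z,h_i(x),\nu(x)I)\big|^2\le C\ln n,\tag{9}$$
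where $h_i(x)=p_i(x)+\nu(x)s_i(x_i,p_i(x))$.

*Proof.* See Appendix B.

**Remark 2.** By (8) and Lemma 1, the average price impact vanishes if and only if $\operatorname{tr}\Sigma=o(n)$. The bound (8) is optimal up to the logarithm. Indeed, for $k=1$, $W_i=0$, $m=n$ and independent $N(0,1/n)$ entries, its left side tends to $2/\rho^2$.

**Remark 3.** Let $\Sigma=I$. Take the trace of $H^{-1}H=I$ and use $A_i^TH^{-1}A_i=R(\Lambda_i,W_i)$, which follows from (15) below. Then (8) gives, for all $x$,
$$\Big|\rho\nu+\frac1n\sum_i\operatorname{tr}\big(W_iR(\nu I,W_i)\big)-\frac mn\Big|\le C\sqrt{\ln n/n}.\tag{10}$$

### B. Equilibrium results

Suppose that all players act as if their impact were $\lambda I$, with $\lambda\in\mathcal I$. The clearing equation becomes
$$T_\lambda(y):=\rho y+\sum_iA_iq_i(A_i^Ty,\lambda)=0.\tag{11}$$
This map is Lipschitz and $\rho$-strongly monotone, so it has a unique zero $y(\lambda)$. Define
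$$x_i(\lambda)=\xi_i(A_i^Ty(\lambda),\lambda),\qquad \Psi(\lambda)=\lambda-\nu(x(\lambda)).$$
By (3), $y(\lambda)=\sigma(x(\lambda))$. The equation $\Psi(\lambda)=0$ says that the assumed impact is the one the players produce.

**Theorem 2.** Under Assumptions 2–4, the following hold with probability at least $1-n^{-10}$.

(i) An NE exists, and a profile is an NE if and only if it is stationary.

(ii) Every NE $x^*$ satisfies, with $\lambda^*=\nu(x^*)$,
$$\|x^*-x(\lambda^*)\|+\|\sigma(x^*)-y(\lambda^*)\|\le C\sqrt{\ln n},\qquad |\Psi(\lambda^*)|\le C\sqrt{\ln n/n}.$$

(iii) The function $\Psi$ has a zero in $\mathcal I$. For every $\lambda\in\mathcal I$, $x(\lambda)$ is a $C(\Psi(\lambda)^2+\ln^2n/n)$-NE.

*Proof.* See Appendix C.

The norms in (ii) are totals over all players. The root mean square error per player is $\mathcal O(\sqrt{\ln n/n})$.

**Assumption 5.** The entries of $A$ are independent $N(0,1/n)$, and $m=\alpha n$ for a fixed $\alpha>0$. The data $(\Omega_i,c_i,\ell_i)$ depend only on a type $\omega_i$ from a fixed finite set, and the type frequencies converge to positive limits.

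Let $\omega$ have the limiting type distribution, and let $Z\sim N(0,I_k)$ be independent of it. For $\lambda\in\mathcal I$, $\tau>0$ and $r\ge0$, define
$$\mathsf p+\tau q_\omega(\mathsf p,\lambda)=rZ,\quad \mathsf q=q_\omega(\mathsf p,\lambda),\quad \mathsf x=\xi_\omega(\mathsf p,\lambda),\quad \mathsf W=\nabla_{22}\ell_\omega(\mathsf x,\mathsf p).$$
The mean-field equations are
$$\alpha r^2=\tau^2\,\mathbb E\|\mathsf q\|^2,\qquad \alpha r=\rho\tau r+\tau\,\mathbb E\langle Z,\mathsf q\rangle,\tag{12}$$
$$\alpha=\rho\lambda+\mathbb E\operatorname{tr}\big(\mathsf WR(\lambda I,\mathsf W)\big).\tag{13}$$

**Theorem 3.** Under Assumptions 2–5, the system (12)–(13) has a solution. Let $\mathcal M$ be the set of laws of $(\omega,\mathsf x,\mathsf p)$ over all solutions. As $n\to\infty$, the bounded Lipschitz distance from the empirical law of $(\omega_i,x_i^*,p_i(x^*))$ to $\mathcal M$ tends to zero in probability, uniformly over all NEs $x^*$.

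*Proof.* See Appendix D.

**Remark 4.** Two impact parameters appear. One may read $\lambda$ as the price response when the other actions are frozen, which governs incentives. The parameter $\tau$ is the response when the other players also adjust, which governs the distribution of prices.

## IV. A distributed method involving a single probe

### A. Algorithm design

By Theorem 2, it suffices to solve $\Psi(\lambda)=0$ by bisection. To evaluate $\nu$, player 1 lowers one coordinate of its supply by one unit and observes its local price. This probe combines the perturbed inner problem of [1] with one-sample trace estimation [17].

Let $a$ be the first column of $A_1$. Given $x$ and $y$, the perturbed clearing map is
$$U(w)=\rho w+\sum_{j\ne1}A_js_j(x_j,A_j^Tw)+A_1s_1(x_1,A_1^Ty)-a.$$
Each evaluation of $T_\lambda$ or $U$ needs one sum of local vectors. On a breadth-first spanning tree, this sum is collected and broadcast in at most $2D$ rounds. The players know $n$, $\mathcal I$ and the fixed parameters, but need not know $\Sigma$.

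---

**Algorithm 1: Single-probe distributed algorithm**

**Initialization.** Build a breadth-first spanning tree rooted at player 1. Set $[\lambda_-,\lambda_+]=\mathcal I$.

**Iteration.** Repeat the following $\lceil\log_2n\rceil$ times.

1. Set $\lambda=(\lambda_-+\lambda_+)/2$. Starting from $y=0$, apply $y\leftarrow y-\eta T_\lambda(y)$ for $N$ steps. Each player sets $x_i=\xi_i(A_i^Ty,\lambda)$.
2. Starting from $w=y$, apply $w\leftarrow w-\eta U(w)$ for $N$ steps.
3. Player 1 broadcasts $\hat\nu=a^T(w-y)$. If $\lambda\le\hat\nu$, set $\lambda_-=\lambda$. Otherwise set $\lambda_+=\lambda$.

**Output.** The last profile $x$.

---

No $m\times m$ matrix is formed. We treat the evaluation of $\xi_i$ as a local operation. The only second derivatives it uses are the player's own $k\times k$ and $k\times d$ blocks.

### B. Convergence results

**Theorem 4.** Under Assumptions 1–4, there are constants $\eta,C_0>0$, depending only on the fixed parameters, for which Algorithm 1 with $N=\lceil C_0\ln n\rceil$ has the following properties.

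(i) It uses $\mathcal O(D\ln^2n)$ rounds with messages of at most $m$ real numbers. Each player evaluates $\xi_i$ and $s_i$ at $\mathcal O(\ln^2n)$ points.

(ii) With probability at least $1-n^{-10}$, its output is a $C\ln^2n/n$-NE.

(iii) On the same event, if $|\Psi(\lambda)|\ge\theta|\lambda-\lambda_0|$ on $\mathcal I$ for some $\lambda_0$, then the output is within distance $C\ln n$ of every NE.

*Proof.* See Appendix E.

**Remark 5.** When $m$ is proportional to $n$, the messages are shorter than those of [1] by a factor of order $n$, and the game need not be monotone. In exchange, the exposures must be random, and the output is approximate for each fixed $n$.

The next result, in the spirit of [10], shows that the local conditions alone do not make the problem easy.

**Theorem 5.** There are three fixed choices of $(\beta,\gamma)$ in (7), with $k=3$ and $\rho=1$, for which the following problem is PPAD-hard. Given one of these choices for each player, and a $0$–$1$ matrix $A$ with $m=n$ and $\|A\|\le\sqrt3$, find a $1/800$-NE.

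*Proof.* See Appendix F.

In these instances a price taker simply plays $P_{[0,1]}[\beta]$. The hardness comes entirely from the Hessian matrix.

## V. Examples

Both examples satisfy Assumption 5 with $\alpha=1$. Their conclusions hold with probability tending to one.

**Example 1 (price taking fails).** Let $d=k=1$, $\Omega_i=[0,1]$, $\rho=1/2$, $\ell_i=\frac12(p-x_i)^2$ and $c_i=\frac12x_i^2-p$. This is ridge regression in which each player pays to inflate its label and benefits from its own fitted value.

Here $f_i=x_i-\Lambda/(1+\Lambda)$, and Assumptions 2 and 4 hold. The impacts do not depend on $x$. By (10) and Lemma 6 below, they all tend to the positive root $\lambda=1$ of $\lambda/2+\lambda/(1+\lambda)=1$. Thus all equilibrium actions tend to $1/2$. A price taker chooses $0$, and could gain $1/8+o(1)$ by deviating.

**Example 2 (the game need not be monotone).** Take (7) with $k=2$ and $\rho=18$. Choose $\beta,\gamma$ so that $\beta+\gamma\lambda$ equals $-1$ at $\lambda=1/18$ and $2$ at $\lambda=1/18.5$.

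At $x=0$ we have $\nu=1/18$. At $x=\mathbf 1$, strong convexity and the Gaussian bound $\|A\|\le3$ give $\|A^T\sigma(x)\|\le\sqrt n/2$. Hence at least $3n/4$ players have $|p_{(2)}|\le1$, and (10) gives $\nu<1/18.5$.

Both profiles satisfy $x=x(\nu(x))$. By Lemma 6, every component of the pseudo-gradient is therefore $1+o(1)$ at $0$ and at most $-1+o(1)$ at $\mathbf 1$. So the pseudo-gradient is not monotone, and both profiles are NEs by Theorem 2.

## VI. Conclusions

For smooth bilevel AGs with random low-dimensional exposures, the Hessian matrix of the inner problem affects incentives through one number, uniformly over all profiles. Under local stability conditions and the law of supply, this yields exact pure equilibria and a distributed approximation algorithm whose messages have the size of the aggregation. In the isotropic Gaussian case it also yields a mean-field limit. Sparse exposures, nonsmooth inner problems and violations of the law of supply are not covered by these equilibrium results.

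## VII. Appendix

### A. Proofs of Proposition 1, Lemma 1 and Proposition 2

*Proof of Proposition 1.* Let $\Lambda,\Lambda',W\succeq0$. The matrix $R(\Lambda,W)=\Lambda^{1/2}(I+\Lambda^{1/2}W\Lambda^{1/2})^{-1}\Lambda^{1/2}$ is symmetric and has norm at most $\|\Lambda\|$. Also $(I+\Lambda W)^{-1}=I-R(\Lambda,W)W$. So on bounded sets, $I+\Lambda W$ and its inverse are bounded and $R$ is Lipschitz. Hence $f_i$ is Lipschitz. Multiplying out verifies
$$R(\Lambda,W)-R(\Lambda',W)=(I+\Lambda'W)^{-1}(\Lambda-\Lambda')(I+W\Lambda)^{-1},\tag{14}$$
$$H^{-1}A_i=H_{-i}^{-1}A_i(I+W_i\Lambda_i)^{-1}.\tag{15}$$

A solution of (6) is $h+\Lambda^{1/2}v$, where $v$ minimizes $\frac12\|v\|^2+\ell_i(z,h+\Lambda^{1/2}v)$. If $p,p'$ are solutions for $(z,h),(z',h')$, then
$$(I+\Lambda\bar W)(p-p')=h-h'-\Lambda\big(s_i(z,p')-s_i(z',p')\big),$$
where $\bar W$ averages $\nabla_{22}\ell_i(z,\cdot)$ over the segment from $p'$ to $p$. This gives uniqueness and the Lipschitz bound.

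Implicit differentiation gives $\nabla_z\pi_i=-R\,\nabla_{21}\ell_i$ and $\nabla_{x_i}\sigma=-H^{-1}A_i\nabla_{21}\ell_i$. The gradient formulas follow from the chain rule and (15). ∎

*Proof of Lemma 1.* For a unit vector $v\in\mathbb R^{nk}$, $\mathbb E\|Av\|^2\le L^2k+L$. By (4), $\|Av\|\le4L\sqrt k$ except with probability $2e^{-4nk}$. A union bound over a $1/2$-net of the sphere, of size at most $5^{nk}$, gives the norm bound. The second claim follows from $\rho I\preceq H\preceq(\rho+LK^2)I$. ∎

*Proof of Proposition 2.* (i) We drop the index $i$. Direct calculation gives $f(z,p,\lambda)=b(z)M(z)$, where
$$b=\frac{\partial_zs}{1+\lambda\partial_ps}\ge\frac1C,\qquad M=V'(s)+\lambda s-p.$$
We have $\min\mathcal I\ge1/C$, and $M$ increases in $z$ at rate at least $\lambda/L$. Let $\xi$ satisfy $M(\xi)(z-\xi)\ge0$ for all $z\in\Omega_i$. Then $M(z)(z-\xi)\ge(\lambda/L)(z-\xi)^2$, which gives (a).

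The value $q(p,\lambda)$ is the projection of $(V'+\lambda\,\mathrm{id})^{-1}(p)$ onto $[s(\min\Omega_i,p),s(\max\Omega_i,p)]$. All three quantities are nondecreasing in $p$, which gives (b).

For (c), take $\theta\le\frac12\min\mathcal I$, so that $\Lambda\ge1/C$. The function $S(z)=s(z,\pi(z,h,\Lambda))$ has derivative at least $1/C$. Moreover, $\phi=V(S)-hS+\Lambda S^2$ is $2\Lambda$-strongly convex in $S$. Stationarity of $x_i$ thus gives $\phi(z)-\phi(x_i)\ge\Lambda(S(z)-S(x_i))^2$.

(ii) Assumption 2 is immediate. Let $v=(1,0,\dots,0)^T$ and $W=\nabla_{22}\ell$. Since $Wv=0$,
$$f(z,p,\Lambda)=z-\beta-\gamma\lambda+\gamma(\nabla_{21}\ell)^T(I+\Lambda W)^{-1}(\Lambda-\lambda I)v.$$
So (a) holds with $\xi=P_{[0,1]}[\beta+\gamma\lambda]$. This does not depend on $p$, so (b) follows from convexity of $\ell$. At $p=\pi(z,h,\Lambda)$, the last term is $C\|\Lambda-\lambda I\|$-Lipschitz in $z$, with $C$ independent of $\theta\le1$. For small $\theta$, $\phi$ is therefore $\frac12$-strongly convex, which gives (c). ∎

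### B. Proof of Theorem 1

Deterministic estimates below assume $\|A\|\le K$. Let $\mathcal W$ be the set of block diagonal matrices $W=\operatorname{diag}(W_1,\dots,W_n)$ with $0\preceq W_i\preceq LI$. Regard the quantities in (5) as functions of $W\in\mathcal W$, and define
$$u_i(W)=\max_{j\ne i}\|A_j^TH_{-i}^{-1}A_i\|,\qquad e_i(W)=u_i(W)+\|\Lambda_i(W)-\nu(W)I\|.$$
We write $u_i(x)$ and $e_i(x)$ when $W=W(x)$. Strong convexity, (3) and Assumption 2 give
$$\|\sigma(x)-\sigma(x')\|+\|W(x)-W(x')\|_F\le C\|x-x'\|.\tag{16}$$

**Lemma 2.** For $W,W'\in\mathcal W$,
$$|\nu(W')-\nu(W)|\le Cn^{-1/2}\|W'-W\|_F,\qquad \|\Lambda_i(W')-\Lambda_i(W)\|\le Cu_i(W)\|W'-W\|_F,$$
$$e_i(W')\le e_i(W)+C\big(u_i(W)+n^{-1/2}\big)\|W'-W\|_F.$$

*Proof.* The first bound follows from $\|\Sigma\|_F\le L\sqrt n$ and $\|H'^{-1}-H^{-1}\|_F\le K^2\rho^{-2}\|W'-W\|_F$. For any index $l$, the resolvent identity gives
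$$A_l^T(H_{-i}^{-1}-H_{-i}'^{-1})A_i=\sum_{j\ne i}(A_l^TH_{-i}'^{-1}A_j)(W_j'-W_j)(A_j^TH_{-i}^{-1}A_i).$$
The last factors have norm at most $u_i(W)$, and $\|A_l^TH_{-i}'^{-1}A\|_F\le\sqrt kK^2/\rho$. By Cauchy–Schwarz, the sum has norm at most $Cu_i(W)\|W'-W\|_F$. Taking $l=i$ and $l\ne i$ proves the remaining bounds. ∎

**Lemma 3.** Fix $i$. Let $v\in\mathbb R^m$ and $W\in\mathcal W$, with $W_i=0$, be measurable functions of $(A_j)_{j\ne i}$. Outside an event of probability $n^{-20}$, $\|A\|\le K$ implies
$$e_i(W)\le C\sqrt{\ln n/n},\qquad \|A_i^Tv\|\le C\|v\|\sqrt{\ln n/n}.$$

*Proof.* Condition on $(A_j)_{j\ne i}$, which we may assume has norm at most $K$. This fixes $v$, $H=H_{-i}$ and $\nu$. By independence, (4) still applies to functions of $A_i$.

For a column $a$ of $A_i$ and a fixed vector $w$, (4) and the bound on the means give $|a^Tw|\le C\|w\|\sqrt{\ln n/n}$, except with probability $n^{-22}$. Apply this to $v$ and to the columns of $H^{-1}A_j$, $j\ne i$. This bounds $\|A_i^Tv\|$ and $u_i$.

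For a unit vector $b\in\mathbb R^k$, the variable $X=\|H^{-1/2}A_ib\|$ is $\rho^{-1/2}$-Lipschitz in $A_i$. It satisfies $|\mathbb EX^2-\nu|\le C/n$, and $\operatorname{Var}X\le C/n$ by (4). Since $\nu\le C$, (4) gives $|X^2-\nu|\le C\sqrt{\ln n/n}$ except with probability $n^{-22}$. As $X^2=b^T\Lambda_ib$, polarization over at most $k^2$ vectors $b$ bounds $\|\Lambda_i-\nu I\|$. ∎

**Lemma 4.** With probability at least $1-2e^{-n}$, $\|A\|\le K$ and
$$\sup_{W\in\mathcal W}\sum_ie_i(W)^2\le C\ln n.$$

*Proof.* The failure probability in Lemma 3 is too large for a union bound over $\mathcal W$. We therefore combine the errors of all players into one function with a bounded Lipschitz constant. Define
$$M=A^TH^{-1}A-\operatorname{diag}\big(R(\nu I,W_i)\big)_{i},\qquad \mathcal N(A,W)=\Big(\sum_i\max_j\|M_{ji}\|_F^2\Big)^{1/2},$$
where $M_{ji}$ are the $k\times k$ blocks. By (15) and (14),
$$M_{ji}=A_j^TH_{-i}^{-1}A_i(I+W_i\Lambda_i)^{-1}\quad(j\ne i),\qquad M_{ii}=(I+\nu W_i)^{-1}(\Lambda_i-\nu I)(I+W_i\Lambda_i)^{-1}.$$
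Hence $C^{-1}\mathcal N^2\le\sum_ie_i^2\le C\mathcal N^2$ when $\|A\|\le K$.

On $\{\|A\|\le K\}\times\mathcal W$, the quantities $H$, $H^{-1}$, $A^TH^{-1}A$ and $\sqrt n\,\nu$ are $C$-Lipschitz in $(A,W)$, with Frobenius norms throughout. So is $M$. Since $\mathcal N$ is a norm of $M$ dominated by $\|M\|_F$, it is $C$-Lipschitz too.

Fix $W$, and extend $\mathcal N(\cdot,W)$ from $\{\|A\|\le K\}$ to a $C$-Lipschitz function $\tilde{\mathcal N}$ on all matrices. Replacing $W_i$ by $0$ leaves $u_i$ and $\Lambda_i$ unchanged, and changes $\nu$ by at most $C/\sqrt n$. By Lemmas 1 and 3, $\tilde{\mathcal N}\le C\sqrt{\ln n}$ with probability at least $1/2$. By (4), its mean is also at most $C\sqrt{\ln n}$. Thus, for every $t>0$,
$$\mathbb P\big(\tilde{\mathcal N}>(C+t)\sqrt{\ln n}\big)\le2\exp(-t^2n\ln n/C).$$

The set $\mathcal W$ lies in a Frobenius ball of radius $L\sqrt{kn}$ and dimension at most $k^2n$. It therefore has a 1-net with at most $\exp(Cn\ln n)$ points. For a large constant $t$, the union bound over this net fails with probability at most $e^{-n}$. Lipschitz continuity in $W$ extends the bound to all of $\mathcal W$. ∎

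**Lemma 5.** Let $x\in\Omega$, $z\in\Omega_i$, $0\preceq\Lambda\preceq(K^2/\rho)I$ and $h=p_i(x)+\Lambda s_i(x_i,p_i(x))$. Then
$$|J_i(z,\sigma(z,x_{-i}))-\phi_i(z,h,\Lambda)|\le C\|\Lambda-\Lambda_i(x)\|\,\|z-x_i\|+Cu_i(x)\|z-x_i\|^2.$$

*Proof.* Let $y,p_j$ correspond to $x$, and $y',p_j'$ to $(z,x_{-i})$. Put $\delta=s_i(z,p_i')-s_i(x_i,p_i)$. Let $\bar W_j$ average $\nabla_{22}\ell_j(x_j,\cdot)$ over the segment from $p_j$ to $p_j'$. By (16),
$$\|\delta\|+\|\bar W-W(x)\|_F\le C\|z-x_i\|.$$
Subtracting the two instances of (3) gives $H_{-i}(\bar W)(y'-y)=-A_i\delta$. Hence $p_i'-p_i=-\Lambda_i(\bar W)\delta$, so
$$p_i'=\pi_i\big(z,\ h+(\Lambda-\Lambda_i(\bar W))\delta,\ \Lambda\big).$$
By Lemma 2, $\|\Lambda_i(\bar W)-\Lambda_i(x)\|\le Cu_i(x)\|z-x_i\|$. The claim follows because $\pi_i$ is Lipschitz in $h$ and $\|\nabla_2c_i\|\le L$. ∎

*Proof of Theorem 1.* Lemma 4 gives (8). By Lemma 5 with $\Lambda=\nu(x)I$, the $i$th supremum in (9) is at most $Ce_i(x)^2$. Summing proves (9). ∎

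### C. Proof of Theorem 2

Let $z$ approach $\xi_i$ along segments in Assumption 4(a). This shows that $\xi_i(p,\lambda)$ is stationary for $(p,\lambda I)$. If $x_i$ is stationary for $(p',\Lambda)$, then
$$\theta\|x_i-\xi_i\|^2\le\langle f_i(x_i,p,\lambda I)-f_i(x_i,p',\Lambda),x_i-\xi_i\rangle.$$
For $\|\Lambda\|\le K^2/\rho$, this gives
$$\|x_i-\xi_i(p,\lambda)\|\le C(\|p'-p\|+\|\Lambda-\lambda I\|).\tag{17}$$
In particular, $\xi_i$ and $q_i$ are $C$-Lipschitz in $(p,\lambda)$. Also $\|q_i(0,\lambda)\|\le L$. Strong monotonicity of $T_\lambda$ now gives
$$\|y-y(\lambda)\|\le\|T_\lambda(y)\|/\rho,\qquad \|y(\lambda)\|\le C\sqrt n,\tag{18}$$
$$\|y(\lambda)-y(\lambda')\|+\|x(\lambda)-x(\lambda')\|\le C\sqrt n\,|\lambda-\lambda'|.\tag{19}$$
By (16), (19) and Lemma 2, $\Psi$ is $C$-Lipschitz. By Lemma 1, $\Psi(\min\mathcal I)\le0\le\Psi(\max\mathcal I)$, so $\Psi$ has a zero.

Lemma 4 allows a few players to have large errors. The next lemma excludes this near the curve $x(\cdot)$.

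**Lemma 6.** There is an event $\mathcal E$ of probability at least $1-n^{-10}$ on which the conclusions of Lemma 4 hold and, for all $i$, $x\in\Omega$ and $\lambda\in\mathcal I$,
$$e_i(x)\le C\sqrt{\ln n/n}\,\big(\sqrt{\ln n}+\|x-x(\lambda)\|\big).$$

*Proof.* By (19), it suffices to treat a grid of $\mathcal O(\sqrt n)$ values of $\lambda$ with spacing at most $n^{-1/2}$. Fix such a $\lambda$ and a player $i$. Let $\tilde y$ be the zero of (11) with the $i$th summand deleted. Put $\tilde W_i=0$ and
$$\tilde W_j=\nabla_{22}\ell_j\big(\xi_j(A_j^T\tilde y,\lambda),A_j^T\tilde y\big),\qquad j\ne i.$$
These objects do not depend on $A_i$, and $\|\tilde y\|\le C\sqrt n$ as in (18). Lemma 3 gives $e_i(\tilde W)\le C\sqrt{\ln n/n}$ and $\|A_i^T\tilde y\|\le C\sqrt{\ln n}$. Therefore
$$\|T_\lambda(\tilde y)\|=\|A_iq_i(A_i^T\tilde y,\lambda)\|\le C\sqrt{\ln n}.$$
By (18) and (16), $\|W(x)-\tilde W\|_F\le C(\sqrt{\ln n}+\|x-x(\lambda)\|)$. Apply Lemma 2, and take a union bound over $i$ and the grid. ∎

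**Lemma 7.** On $\mathcal E$, let $\lambda\in\mathcal I$, $\|y-y(\lambda)\|\le1/n$ and $x_i=\xi_i(A_i^Ty,\lambda)$. Then $x$ is a $C(\Psi(\lambda)^2+\epsilon_n^2)$-NE.

*Proof.* By (17) and (16), $\|x-x(\lambda)\|+\|\sigma(x)-y\|\le C/n$. Lemmas 6 and 2 give
$$u_i(x)\le C\epsilon_n,\qquad \|\Lambda_i(x)-\lambda I\|\le|\Psi(\lambda)|+C\epsilon_n.$$
Apply Assumption 4(c) at $(A_i^Ty,\lambda I)$, and Lemma 5 with $\Lambda=\lambda I$. The two vectors $h$ involved differ by at most $C/n$, and $\phi_i$ is $C$-Lipschitz in $h$. So, with $t=\|z-x_i\|$,
$$J_i(z,\sigma(z,x_{-i}))-J_i(x_i,\sigma(x))\ge(\theta-C\epsilon_n)t^2-C(|\Psi(\lambda)|+\epsilon_n)t-C/n.$$
For large $n$ we have $C\epsilon_n\le\theta/2$, and minimizing over $t$ proves the claim. ∎

*Proof of Theorem 2.* We work on $\mathcal E$. Part (iii) follows from Lemma 7 with $y=y(\lambda)$.

Every NE is stationary by Proposition 1. The pseudo-gradient $F$ is continuous, so Brouwer's theorem applied to $x\mapsto P_\Omega[x-F(x)]$ gives a stationary profile.

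Let $x^*$ be any stationary profile, and let $\lambda^*=\nu(x^*)$. By (17) and Lemma 4,
$$\sum_i\|x_i^*-\xi_i(p_i(x^*),\lambda^*)\|^2\le C\ln n.$$
Comparing (3) with (11) gives $\|T_{\lambda^*}(\sigma(x^*))\|\le C\sqrt{\ln n}$. Then (18) and the Lipschitz property of $\xi_i$ give the first bound in (ii). The second follows from $\Psi(\lambda^*)=\nu(x^*)-\nu(x(\lambda^*))$, (16) and Lemma 2.

Lemma 6 now gives $e_i(x^*)\le C\epsilon_n\le\theta$ for every $i$. Apply Assumption 4(c) and Lemma 5, both with $\Lambda=\Lambda_i(x^*)$. The linear error term vanishes, so for all $z\in\Omega_i$,
$$J_i(z,\sigma(z,x_{-i}^*))-J_i(x_i^*,\sigma(x^*))\ge(\theta-C\epsilon_n)\|z-x_i^*\|^2\ge0.$$
Thus every stationary profile is an NE. ∎

### D. Proof of Theorem 3

We use the following special case of state evolution [18, Theorem 1 and Corollary 2]. It is obtained with the matrix $A^T/\sqrt k$ and the nonlinearities $\sqrt k\,\mathrm{id}$ and $\sqrt k\,G$.

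**Lemma 8 ([18]).** Under Assumption 5, let $G$ act on the $i$th block of $\mathbb R^{nk}$ by a Lipschitz map $G_{\omega_i}$. Let $r>0$ satisfy $r^2=\alpha\mathbb E\|G_\omega(rZ)\|^2$, and put $b=\mathbb E\langle Z,G_\omega(rZ)\rangle/r$. From a deterministic $y^0$ with $\|y^0\|^2=nr^2$, and with $G(h^{-1})=0$, iterate
$$h^t=A^Ty^t-\alpha G(h^{t-1}),\qquad y^{t+1}=AG(h^t)-by^t.$$
Let $Z^0,Z^1,\dots$ be centered jointly Gaussian vectors, independent of $\omega$, with cross-covariances $\Gamma_{st}I_k$, where
$$\Gamma_{00}=r^2,\qquad \Gamma_{0t}=0\ \ (t>0),\qquad \Gamma_{s+1,t+1}=\alpha\mathbb E\langle G_\omega(Z^s),G_\omega(Z^t)\rangle.$$
For fixed $s,t$, in probability, $\langle y^s,y^t\rangle/n\to\Gamma_{st}$ and $\langle h^s,h^t\rangle/n\to k\Gamma_{st}$, and the empirical law of $(\omega_i,h_i^t)$ tends to the law of $(\omega,Z^t)$.

*Step 1: solving (12) for fixed $\lambda$.* If $q_\omega(0,\lambda)=0$ for all types, then $r=0$ solves (12) with any $\tau$. In that case $y(\lambda)=0$ and $\mathsf p=0$, so the conclusion of Step 2 is immediate. Assume otherwise.

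Define $Q_\omega(h)=q_\omega(p,\lambda)$, where $p+\tau q_\omega(p,\lambda)=h$. By monotonicity, $Q_\omega$ is well defined, $C$-Lipschitz and continuous in $\tau$, and
$$\langle Q_\omega(h)-Q_\omega(h'),h-h'\rangle\ge\tau\|Q_\omega(h)-Q_\omega(h')\|^2.\tag{20}$$
For $r>0$, put
$$B=\mathbb E\langle Z,Q_\omega(rZ)\rangle/r,\qquad r'=\tau\big(\mathbb E\|Q_\omega(rZ)\|^2/\alpha\big)^{1/2}.$$
Then $0\le B\le B_0$ for a constant $B_0$. By Brouwer's theorem, the map $(\tau,r)\mapsto(\alpha/(\rho+B),P_{[r_0,r_1]}[r'])$ has a fixed point in $[\alpha/(\rho+B_0),\alpha/\rho]\times[r_0,r_1]$.

At this point, (20) with $h'=0$ gives $r'\le r\sqrt{B_0/(\rho+B_0)}+C$. Also, $\mathbb E\|Q_\omega(0)\|^2$ is bounded away from zero on the interval of $\tau$, so $r'>r$ for small $r$. Thus the projection is inactive if $r_0>0$ is small and $r_1$ is large. The fixed point then solves (12).

*Step 2: the law along the curve.* Apply Lemma 8 with $G=-(\tau/\alpha)Q$. Then $\Gamma_{tt}=r^2$ and $b=-\vartheta$, where $\vartheta=\tau B/\alpha=1-\rho\tau/\alpha<1$. Put $\Delta_t=2(r^2-\Gamma_{t,t+1})$. Gaussian regression gives $\mathbb E\langle Q_\omega(Z^s),Z^t\rangle=B\Gamma_{st}$. By (20),
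$$\Delta_{t+1}=\frac{\tau^2}{\alpha}\mathbb E\|Q_\omega(Z^{t+1})-Q_\omega(Z^t)\|^2\le\vartheta\Delta_t.$$
Put $p^t=h^t-\tau Q(h^t)$, so that $Q(h^t)$ has blocks $q_i(p_i^t,\lambda)$. For $t\ge1$, the iteration gives
$$A^Ty^t-p^t=\tau\big(Q(h^t)-Q(h^{t-1})\big),\qquad \rho y^t+AQ(h^t)=\frac\alpha\tau(y^t-y^{t+1}).$$
With (18), these identities give
$$\|A^Ty(\lambda)-p^t\|^2\le C\big(\|y^{t+1}-y^t\|^2+\|h^t-h^{t-1}\|^2\big).$$
After division by $n$, the right side tends to $C(\Delta_t+k\Delta_{t-1})$, which vanishes as $t\to\infty$. For each $t$, the empirical law of $(\omega_i,p_i^t)$ tends to the law of $(\omega,\mathsf p)$. Hence the empirical law $\mu_n(\lambda)$ of $(\omega_i,x_i(\lambda),A_i^Ty(\lambda))$ tends in probability to the law $\mu(\lambda)$ of $(\omega,\mathsf x,\mathsf p)$.

*Step 3: equilibria.* By (19), $\mu_n$ is $C$-Lipschitz in $\lambda$. So $\mu$ is continuous, and the convergence is uniform on $\mathcal I$. By Theorem 2(ii), the empirical law at any NE is within $o(1)$ of $\mu(\lambda^*)$, uniformly and in probability.

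Let $S(\lambda)$ be the difference of the two sides of (13) under $\mu(\lambda)$. The integrand in (13) is bounded and Lipschitz. Hence $S$ is continuous, and (10) gives $S(\lambda^*)\to0$ uniformly over NEs. Since NEs exist with high probability and $\mathcal I$ is compact, $S$ has a zero. For the same reason, the distance from $\lambda^*$ to the zero set tends to zero. Continuity of $\mu$ completes the proof. ∎

### E. Proof of Theorem 4

Part (i) follows by counting network sums. For the rest we work on $\mathcal E$.

The maps $T_\lambda$ and $U$ are $\rho$-strongly monotone and $\kappa$-Lipschitz for a constant $\kappa$. With $\eta=\rho/\kappa^2$, both iterations contract by the factor $(1-\rho^2/\kappa^2)^{1/2}$. By (18), a large $C_0$ ensures $\|y-y(\lambda)\|\le1/n$, and hence $\|T_\lambda(y)\|\le C/n$.

Let $w^*$ be the zero of $U$. Since $U(y)=T_\lambda(y)-a$, we have $\|w^*-y\|\le C$. So we may also ensure $\|w-w^*\|\le1/n$. Let $\bar W_j$ average $\nabla_{22}\ell_j(x_j,\cdot)$ between $A_j^Ty$ and $A_j^Tw^*$. Then
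$$H_{-1}(\bar W)(w^*-y)=a-T_\lambda(y),\qquad \|\bar W-W(x(\lambda))\|_F\le C.$$
Thus $\hat\nu$ is within $C/n$ of the first diagonal entry of $\Lambda_1(\bar W)$. Lemmas 6 and 2 give
$$|\hat\nu-\nu(x(\lambda))|\le C\epsilon_n.$$
This holds for all $\lambda\in\mathcal I$ at once, so it covers the adaptively chosen midpoints.

The bisection therefore preserves $\Psi(\lambda_-)\le C\epsilon_n$ and $\Psi(\lambda_+)\ge-C\epsilon_n$. The final interval has length at most $C/n$ and contains the last midpoint $\lambda$. Since $\Psi$ is Lipschitz, $|\Psi(\lambda)|\le C\epsilon_n$. Lemma 7 proves (ii).

Under the hypothesis of (iii), Theorem 2(ii) gives $|\lambda-\lambda^*|\le C\epsilon_n$ for every NE. Then (19) and Theorem 2(ii) give the distance bound. ∎

### F. Proof of Theorem 5

We reduce from Pure-Circuit. An instance consists of nodes and gates. The nodes of a gate are distinct, and each node is the output of exactly one gate. One must assign values in $\{0,1,\bot\}$ subject to these rules.

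- A NOT or NOR gate outputs $1$ if all its inputs are $0$, and outputs $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$, and both equal the input if it is in $\{0,1\}$.

Draw an edge from each input of a gate to each of its outputs. The problem is PPAD-complete even when all in-degrees and out-degrees are at most two [19, Corollary 2.3].

Create one player and one coordinate of $y$ for each node $v$. The first column of $A_v$ is the $v$th unit vector. The other two are the unit vectors of the out-neighbors of $v$, padded with zero columns. Then $AA^T$ is diagonal with entries at most $3$.

Let $b_v$ be the sum of the actions of the in-neighbors of $v$. The inner objective is
$$\sum_v\big(\tfrac12y_v^2-x_vy_v+b_v\psi(y_v)\big).$$
Since $\psi(t)=t^2/2$ on $[-1,1]$, its minimizer is $y_v=x_v/(1+b_v)$. The cost of player $v$ is therefore $\frac12x_v^2-x_v\chi_v(b_v)$, where $\chi_v(b)=\beta_v+\gamma_v/(1+b)$. The sum $b_v$ does not contain $x_v$. So in a $1/800$-NE, $x_v$ is within $1/20$ of $P_{[0,1]}[\chi_v(b_v)]$.

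Each $\chi_v$ is monotone and is determined by two values, which we choose as follows.

| Node $v$ | $\chi_v=0$ at | $\chi_v=1$ at |
|---|---|---|
| Output of NOT or NOR | $9/10$ | $1/10$ |
| First output of PURIFY | $1/10$ | $1/2$ |
| Second output of PURIFY | $1/2$ | $9/10$ |

Decode $x_v\le1/20$ as $0$, $x_v\ge19/20$ as $1$, and all other values as $\bot$. If all inputs of a gate decode to $0$, then $b_v\le1/10$. If some input decodes to $1$, then $b_v\ge9/10$. In both cases the outputs are as required. Finally, in a PURIFY gate, $b_v\ge1/2$ makes the first output $1$, and $b_v\le1/2$ makes the second output $0$. Hence the decoded assignment satisfies every gate. ∎

## References

[1] K. Lu, H. Zhang, L. Wang. Aggregative games with bilevel structures: Distributed algorithms and convergence analysis. arXiv:2412.13776, 2024.

[2] M. K. Jensen. Aggregative games. Handbook of Game Theory and Industrial Organization, vol. I, 2018.

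[3] J. Koshal, A. Nedić, U. V. Shanbhag. Distributed algorithms for aggregative games on graphs. Operations Research, vol. 64, no. 3, 2016.

[4] D. Paccagnan, B. Gentile, F. Parise, M. Kamgarpour, J. Lygeros. Nash and Wardrop equilibria in aggregative games with coupling constraints. IEEE Transactions on Automatic Control, vol. 64, no. 4, 2019.

[5] F. Parise, A. Ozdaglar. Graphon games: A statistical framework for network games and interventions. Econometrica, vol. 91, no. 1, 2023.

[6] X. Wang, X. Chen, S. Ma, T. Zhang. Fully first-order methods for decentralized bilevel optimization. arXiv:2410.19319, 2024.

[7] R. Johari, J. N. Tsitsiklis. Parameterized supply function bidding: Equilibrium and efficiency. Operations Research, vol. 59, no. 5, 2011.

[8] S. Malamud, M. Rostek. Decentralized exchange. American Economic Review, vol. 107, no. 11, 2017.

[9] M. Bizzarri. Multilateral market power in input-output networks. arXiv:2603.21932, 2026.

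[10] M. Hajiaghayi, M. Mahdavi. Sharp complexity thresholds for network Cournot competition. arXiv:2611.24931, 2026.

[11] M. Marsili, D. Challet, R. Zecchina. Exact solution of a modified El Farol's bar problem: Efficiency and the role of market impact. Physica A, vol. 280, 2000.

[12] N. El Karoui. On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. Probability Theory and Related Fields, vol. 170, 2018.

[13] D. Donoho, A. Montanari. High dimensional robust M-estimation: Asymptotic variance via approximate message passing. Probability Theory and Related Fields, vol. 166, 2016.

[14] I. Akjouj, W. Hachem, M. Maïda, J. Najim. Equilibria of large random Lotka–Volterra systems with vanishing species: A mathematical approach. Journal of Mathematical Biology, vol. 89, 2024.

[15] D. Jekel, J. S. Sandhu, J. Shi. Potential Hessian ascent: The Sherrington–Kirkpatrick model. arXiv:2408.02360, 2024.

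[16] M. Ledoux. The Concentration of Measure Phenomenon. American Mathematical Society, 2001.

[17] M. F. Hutchinson. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. Communications in Statistics – Simulation and Computation, vol. 18, no. 3, 1989.

[18] R. Berthier, A. Montanari, P.-M. Nguyen. State evolution for approximate message passing with non-separable functions. Information and Inference, vol. 9, no. 1, 2020. Numbering as in arXiv:1708.03950.

[19] A. Deligkas, J. Fearnley, A. Hollender, T. Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. IEEE Symposium on Foundations of Computer Science, 2022. Numbering as in arXiv:2209.15149.
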